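# The Exact Price of an Unknown Link in Preference-based Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preference-based stochastic linear contextual bandits with knapsacks (PbLinCBwK) when the link from rewards to preference probabilities is unknown. We show that no-regret learning is then impossible, and we determine how much of the optimal reward can be kept. For feature dimension $d$, budget $B$ and horizon $T$, the optimal competitive ratio is exactly

$$\Lambda_d=d-(d-1)\,(B/2T)^{1/(d-1)},$$

which increases to $1+\ln(2T/B)$ as $d$ grows. For $B\le T$, our algorithm attains this ratio with additive regret $\tilde O((1+\mathrm{OPT}/B)\sqrt T)$, up to factors polynomial in $d$, the number of resources and the condition number $\kappa$ of the link. With another tuning, it asymptotically attains the best possible ratio on every individual instance. For a given $\kappa$, the optimal ratio is $\Theta(\min\{d,\kappa,1+\ln(2T/B)\})$, and this order is attainable in polynomial time. As $B/T\to0$, nearly the full ratio $\Lambda_d$ is forced by Bradley–Terry annotators who share one reward function and have two noise levels in unknown proportion.

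## 1 Introduction

Many learning systems must ration a resource while hearing only which of two options a person prefers. Examples include advertising, content moderation and the allocation of computation to language model queries. Liu (2025) formalized this problem as PbLinCBwK and gave algorithms with regret $O((\kappa+\mathrm{OPT}/B)\sqrt T\log T)$ for $B=\Omega(\sqrt T)$. In that model, comparisons are about as useful as numerical rewards.

The usual reason to collect comparisons is that people cannot report their rewards as numbers. Yet the Bradley–Terry (BT) model, on which that guarantee rests, supplies those numbers: the log-odds of a comparison equal the reward difference. Without a budget this assumption is only a convenience, because every increasing link gives the same best action. With a budget it affects the optimal policy. Suppose the budget buys either one expensive action or a hundred cheap ones. The learner must decide whether the expensive action is a hundred times better, and the answer depends on the link.

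This paper asks how well a budget can be spent when the link is unknown.

### Main Contributions

- **The optimal ratio.** The best competitive ratio over all links is $\Lambda_d$ (Theorems 1 and 2). The upper bound holds for any number of contexts, actions and resources. Its core is a lemma showing that, for any $d$ feasible policies, a single feasible policy stochastically dominates a $1/\Lambda_d$ fraction of each.
- **An algorithm with $\sqrt T$ additive regret.** The link, rewards, costs and context distribution are all unknown. The additive term depends on $T$ and $\mathrm{OPT}/B$ as in Liu (2025), up to logarithms. It needs no diversity assumption and does not depend on the number of actions.
- **A different role for $\kappa$.** With a known link, $\kappa$ multiplies a lower-order term. With an unknown link, every $\kappa>1$ forces linear regret, and the ratio has order $\min\{d,\kappa,1+\ln(2T/B)\}$ (Corollary 1).
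- **Instance optimality.** On each instance, the algorithm approaches the best ratio that the feedback permits (Theorem 3). It is therefore no-regret whenever the feedback determines an optimal policy.

### Related Work

**Preferences and knapsacks.** Bandits with knapsacks were introduced by Badanidiyuru et al. (2018) and extended to linear contexts by Agrawal and Devanur (2016). The closest work is Liu (2025), whose protocol and benchmark we keep. Deb et al. (2024) study budgeted dueling bandits with Borda and Condorcet scores. Those scores are functions of the preference probabilities, and their linear lower bounds arise when the budget is too small for estimation. Our lower bounds hold even if every preference probability is known.

**Competitive ratios and distortion.** Logarithmic ratios are known for adversarial bandits with knapsacks (Immorlica et al., 2022) and online knapsack (Zhou et al., 2008). The expression $\Lambda_d$ also arises in adversarial booking with $d$ geometrically spaced fares (Ball and Queyranne, 2009). Our hard instances borrow the geometric construction of this literature, although our environment is stationary.

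The loss caused by ordinal information is called distortion in social choice (Procaccia and Rosenschein, 2006). Ge et al. (2025) bound it for linear utilities and Gölz et al. (2025) for alignment, both for users with differing utilities. Hoefer and Kodric (2017) and Barat et al. (2026) study packing problems with ordinal information and with comparison oracles, respectively. Mixing solutions across scales at a logarithmic loss is a standard device (Goel and Meyerson, 2006). We are not aware of an earlier form of the sharp bounds in Lemmas 1 and 2.

**Unknown links.** Single-index bandits without budgets are studied by Kang et al. (2025) and Dey et al. (2026). Our estimator combines three known ideas: the inverse-link argument of the Isotron (Kalai and Sastry, 2009), defensive forecasting (Vovk et al., 2005), and data selection under misspecification (Zhang et al., 2023). Our analysis of re-solving uses the backward argument of Kesselheim et al. (2014).

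## 2 PbLinCBwK with an Unknown Link

There are a countable context set $\mathcal C$, a finite action set $\mathcal A$ containing a null action $\bot$, and $m$ resources with budget $B$ each. In round $t\in[T]$, a context $c_t$ is drawn independently from an unknown distribution $p$ with full support. The learner picks $x_t,y_t\in\mathcal A$ and observes which one is preferred, together with the costs of both. The run stops in the first round in which the total cost of some resource exceeds $B$. We write $\mathrm{Rew}$ for the sum of $r(c_t,x_t)+r(c_t,y_t)$ over the rounds before that one, or over all rounds if the budget lasts. We abbreviate $z=(c,x)$.

**Assumption 1.** Let $r_\theta(z)=\langle\theta,\phi(z)\rangle$. The mean reward is $r=r_{\theta^*}$, and the mean costs are $w_j(z)=\langle\omega_j^*,\psi(z)\rangle\in[0,1]$. The features $\phi,\psi\in\mathbb R^d$ are known, have norm at most one, and vanish at $\bot$. The unknown parameters have norm at most $S$, where $S\ge1$. Each realized cost is its mean plus noise that is 1-subGaussian given the past.

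**Preference model:** Define the advantage of an action over the null action by
$$s(c,x)=2\,\mathbb P(x\succ\bot\mid c)-1.$$
Let $\mathcal H$ be the set of functions $h$ on $[0,1]$ with $h(0)=0$ and all difference quotients in $[1,\kappa]$. We extend each of them by $h(a)=a$ on $[-1,0]$.

**Assumption 2.** The advantages lie in $[0,1]$, and $r(z)=h(s(z))$ for an unknown $h\in\mathcal H$.

In particular, $0\le r\le\kappa$. Nothing is assumed about duels between two non-null actions. The learner knows $\kappa$ and $S$.

The assumption covers every *difference link* $\mathbb P(x\succ y\mid c)=F(r(c,x)-r(c,y))$ with $F(0)=1/2$, nonnegative rewards, and $0<\mu_0\le F'\le\mu_1$ on the reward range. To see this, multiply the rewards by $2\mu_1$ and take $\kappa=\mu_1/\mu_0$. The BT and Thurstone models and their mixtures are examples.

**Benchmark:** A policy $\pi$ gives a distribution over actions in each context. Let $\rho=B/(2T)$ be the budget per action, and define
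$$\pi[f]=\sum_{c,x}p_c\,\pi(x|c)f(c,x),\qquad \Pi=\{\pi:\pi[w_j]\le\rho\ \ \forall j\},\qquad \nu(f)=\max_{\pi\in\Pi}\pi[f].$$
With $\nu^*=\nu(r)$, the benchmark is $\mathrm{OPT}=2T\nu^*$. This is the linear programming benchmark of Liu (2025).

Throughout, $d,T\ge2$, $\rho\in(0,1)$ and $\ell=\ln(1/\rho)$. Define
$$\Lambda_d=\Lambda_d(\rho)=1+(d-1)\big(1-e^{-\ell/(d-1)}\big),\qquad
\bar\Lambda=\min\Big\{\Lambda_d-\frac{\Lambda_d-1}{\kappa},\ \frac{\kappa d}{\kappa+d-1}\Big\}.$$
The number $\Lambda_d$ increases with $d$, from $\Lambda_2=2-\rho$ to the limit $1+\ell$.

## 3 Algorithm Design

We start with an offline problem. It has finitely many contexts with known probabilities, each with a set of allowed actions containing $\bot$. Each allowed $z$ has known costs in $[0,1]$ and a known score $a(z)\in[0,1]$, all zero at $\bot$. Define $\Pi$ and $\nu$ as above.

The *tail* of a policy is $G_\pi(t)=\pi[\mathbb I\{a>t\}]$. For every Lipschitz $g$ with $g(0)=0$,
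$$\pi[g\circ a]=\int_0^1G_\pi(t)\,g'(t)\,dt. \tag{1}$$
A policy with a large tail is therefore good under every increasing link.

**Lemma 1.** For any $\pi_1,\dots,\pi_L\in\Pi$ with $L\ge2$, there is $\pi\in\Pi$ such that
$$\Lambda_L(\rho)\,G_\pi(t)\ge\max_iG_{\pi_i}(t)\qquad\text{for all }t\in[0,1].$$

Linearity reduces any family of candidate rewards to $d$ of them at a time. This gives the next lemma. Both lemmas are proved in Appendix A.

**Lemma 2.** Let $\eta\in[0,1)$ and $\Theta\subseteq\mathbb R^d$. Suppose each $\theta\in\Theta$ has some $h_\theta\in\mathcal H$ with $|r_\theta(z)-h_\theta(a(z))|\le\eta\, h_\theta(a(z))$ for all allowed $z$. Then some $\pi\in\Pi$ satisfies
$$\pi[r_\theta]\ge\frac{1-\eta}{1+\eta}\cdot\frac{\nu(r_\theta)}{\bar\Lambda}\qquad\text{for all }\theta\in\Theta.$$

To use Lemma 2 online, we need scores with small *relative* error, learned within the budget. We describe the components in turn.

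**Parameters:** Given $\varepsilon\in(0,1)$, set
$$\eta=\varepsilon/3,\qquad n=\lceil\eta T\rceil,\qquad \iota=\ln(4mS^2T^2),\qquad \gamma=(d+64\kappa^2\iota^2/\eta^2)^{-1},$$
$$D=d+\iota/\gamma,\qquad\Gamma=2D\iota,\qquad\beta=10\kappa\sqrt\Gamma.$$

**Preference Estimation:** Take the grid consisting of $-1$, $0$ and the points $(1+\gamma)^{-i}$ for $0\le i\le\lceil2\ln T/\gamma\rceil$. It has at most $\iota/\gamma$ points, and its least positive point is at most $1/T$. For $a\in[-1,1]$, let $\chi(a)$ be the probability vector of linear interpolation weights on this grid. Put
$$\Phi(z,a)=(S\phi(z),\chi(a)),$$
a vector of dimension at most $D$.

The estimator keeps a matrix $\Sigma$ and a vector $R$, initially $I$ and $0$. For non-null $z$, consider the continuous piecewise linear function $a\mapsto R^\top\Sigma^{-1}\Phi(z,a)$ on $[-1,1]$. The score $a(z)$ is its least zero, or its constant sign $\pm1$ if it has no zero. The width is
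$$u(z)=\beta\min\{1,\|\Phi(z,a(z))\|_{\Sigma^{-1}}\}.$$
For null actions, set $a(z)=u(z)=0$. We call $z$ **certified** if $u(z)\le\eta\,a(z)$.

When an *uncertified* $z$ is dueled against $\bot$, let $o=1$ if it wins and $o=-1$ otherwise. With $\Phi=\Phi(z,a(z))$, update
$$\Sigma\leftarrow\Sigma+\Phi\Phi^\top,\qquad R\leftarrow R+(o-a(z))\Phi. \tag{2}$$
Comparisons of certified actions are discarded. This keeps the interpolation error from accumulating.

**Cost Estimation:** Let $\hat\omega_j$ be the ridge estimate with Gram matrix $\Psi=S^{-2}I+\sum\psi\psi^\top$, summed over the explored actions. Let $w_j^\pm(z)$ be $\langle\hat\omega_j,\psi(z)\rangle\pm3\sqrt{d\iota}\,\|\psi(z)\|_{\Psi^{-1}}$, clipped to $[0,1]$.

**Budget-aware Exploration:** Define an uncertainty index and an affordable sampling probability by
$$\sigma(z)^2=\frac{u(z)^2\,\mathbb I\{z\text{ uncertified}\}}{\beta^2\Gamma}+\frac{\min\{1,\|\psi(z)\|^2_{\Psi^{-1}}\}}{2d\iota},\qquad q(z)=\frac{\rho}{\rho+\sum_jw_j^-(z)}.$$

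**Robust Re-solving:** After exploration, the estimates are frozen. Let $\hat p_k$ be the empirical distribution of $c_{n+1},\dots,c_{n+k}$. Consider the offline problem with distribution $\hat p_k$, costs $w_j^+$, scores $a$, and only certified actions allowed. Write $\pi[\cdot]_k$, $\Pi_k$ and $\nu_k$ for its expectation, feasible set and value.

Let $\Theta_k$ contain every $\theta$ with $\|\theta\|\le S$ for which some $g\in\mathcal H$ satisfies
$$|r_\theta(z)-g(a(z))|\le u(z)\qquad\text{for all }z\in\operatorname{supp}(\hat p_k)\times\mathcal A.$$
Let $(\pi_k,\alpha_k)$ solve
$$\max_{\pi\in\Pi_k,\ \alpha\in[0,1]}\ \alpha\qquad\text{s.t.}\qquad\pi[r_\theta]_k\ge\alpha\,\nu_k(r_\theta)\quad\forall\theta\in\Theta_k. \tag{3}$$
Ties are broken by a fixed rule that depends only on $\hat p_k$ and the frozen estimates.

> **Algorithm 1: Ordinal Exploration and Robust Re-solving**
>
> **Exploration.** For $t=1,\dots,n$, pick $x$ maximizing $q(c_t,x)\sigma(c_t,x)^2$. With probability $1-q(c_t,x)$, play $(\bot,\bot)$. Otherwise play $(x,\bot)$, update the cost estimates, and apply (2) if $(c_t,x)$ is uncertified.
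>
> **Freezing.** Draw a round uniformly from $[n]$. Fix $a,u,w^\pm,\sigma,q$ at their values at the start of that round.
>
> **Re-solving.** For $k=1,\dots,T-n$, observe $c_{n+k}$ and solve (3). Draw $x\sim\pi_k(\cdot|c_{n+k})$ and play $(x,x)$.

## 4 Main Results

### 4.1 Upper Bound

The notation $\tilde O$ hides absolute constants and powers of $\ln(mST)$.

**Theorem 1.** Under Assumptions 1–2, for every $\varepsilon\in(0,1)$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Rew}]\ge(1-\varepsilon)\frac{\mathrm{OPT}}{\bar\Lambda}-\tilde O\left(\Big(\frac{\kappa^2d}{\varepsilon}+\frac{\kappa^4}{\varepsilon^3}+\frac{d\,\mathrm{OPT}}{B}\Big)\sqrt{\frac{mT}{\varepsilon}}\right).$$
A polynomial-time variant satisfies the same bound with $\min\{d,\kappa,1+\ell\}$ in place of $\bar\Lambda$.

If $B\le T$, then $\Lambda_d\ge3/2$, so $\bar\Lambda\le(1-\frac1{3\kappa})\Lambda_d$. Choosing $\varepsilon=1/(3\kappa)$ gives
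$$\mathbb E[\mathrm{Rew}]\ge\frac{\mathrm{OPT}}{\Lambda_d}-\mathrm{poly}(\kappa)\cdot\tilde O\Big(\big(1+\tfrac{\mathrm{OPT}}B\big)\,d\sqrt{mT}\Big).$$

### 4.2 Lower Bounds

**Theorem 2.** In each case below, there are $d$ instances with one resource and deterministic costs such that, for every $T$ with $B=2\rho T$, every algorithm has $\mathbb E[\mathrm{Rew}]\le\mathrm{OPT}/\Lambda$ on at least one of them.

1. For any $\kappa\ge1$, take
$$\Lambda=\frac{d+(\kappa-1)\Lambda_d(\rho)}{d+\kappa-1}.$$
The instances have one context, rewards in $[0,1]$, $S=\sqrt d$, and strongly stochastically transitive preferences.
2. If $d\rho<1$, take the same expression with $\Lambda_d(d\rho)$. The instances have $d$ contexts and difference links.
3. If $d\rho<1$, take any $\Lambda<\Lambda_d(d\rho)$. Each link is a mixture of the same two BT links, and the assumptions hold for some finite $\kappa$ and $S$.

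Let $\Lambda^*(d,\rho,\kappa)$ be the infimum of the ratios $\Lambda$ such that, for each $m$ and $S$, some algorithm guarantees $\mathbb E[\mathrm{Rew}]\ge\mathrm{OPT}/\Lambda-o(T)$ on all instances with $B=2\rho T$.

**Corollary 1.** We have $\Lambda^*>1$ whenever $\kappa>1$, and
$$\sup_\kappa\Lambda^*=\Lambda_d(\rho),\qquad\lim_{\rho\to0}\Lambda^*=\frac{\kappa d}{\kappa+d-1},\qquad\Lambda^*=\Theta(\min\{d,\kappa,1+\ell\}).$$
Mixtures of two BT links already force the ratio $(1-o(1))\Lambda_d(\rho)$ as $\rho\to0$, uniformly in $d$.

### 4.3 Instance Optimality

Fix $\rho$ and an instance $\mathcal I$ with $\nu^*>0$. Define
$$\Theta(\mathcal I)=\{\theta:\|\theta\|\le S,\ r_\theta=g\circ s\text{ for some }g\in\mathcal H\},\qquad\frac1{\Lambda(\mathcal I)}=\max_{\pi\in\Pi}\min_{\theta\in\Theta(\mathcal I)}\frac{\pi[r_\theta]}{\nu(r_\theta)}.$$
The extrema exist by compactness, and each denominator is at least $\nu^*/\kappa$.

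For $\theta\in\Theta(\mathcal I)$, let $\mathcal I_\theta$ have reward $r_\theta$ and the same contexts, costs and preference probabilities as $\mathcal I$. It satisfies our assumptions, and no observation distinguishes it from $\mathcal I$.

**Theorem 3.** As $T\to\infty$, Algorithm 1 with $\varepsilon=T^{-1/9}$ earns at least $(1-o(1))\,\mathrm{OPT}/\Lambda(\mathcal I)$ in expectation on $\mathcal I$. Conversely, every algorithm earns at most $(1+o(1))\,\mathrm{OPT}(\mathcal I_\theta)/\Lambda(\mathcal I)$ on some $\mathcal I_\theta$.

For example, $\Lambda(\mathcal I)=1$ if all non-null actions have the same costs, because serving the best contexts first is then optimal for every link. Also, $\Lambda(\mathcal I)=1$ if the features are dense in some open ball, because their order then determines $\theta^*$ up to scale.

## 5 Proof of Theorem 1

We analyze the algorithm as if it continued after the budget ran out. Set
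$$C_r=20\kappa^2\Gamma/\eta,\qquad C_w=9d\iota,\qquad C=C_r+C_w\nu^*/\rho,\qquad K=\lfloor T-n-C_w\sqrt T/\rho\rfloor.$$
Note that $\nu^*/\rho=\mathrm{OPT}/B$. If $K<1$, then $(1-\varepsilon)\mathrm{OPT}=O(C\sqrt T)$ and the theorem is trivial. We therefore assume $K\ge1$.

### 5.1 Reward Decomposition

Let $z_k$ be the context-action pair of round $n+k$. Let $\mathcal G_k$ be generated by the exploration phase, the frozen estimates, $\hat p_k$, and all $z_i$ with $i>k$. Then $\mathcal G_k\subseteq\mathcal G_{k-1}$, and $z_k$ is $\mathcal G_{k-1}$-measurable.

Later decisions depend on the first $k$ re-solving rounds only through $\hat p_k$. By exchangeability, $c_{n+k}$ has law $\hat p_k$ given $\mathcal G_k$. Hence, for any bounded $f$ fixed at the time of freezing,
$$\mathbb E[f(z_k)\mid\mathcal G_k]=\pi_k[f]_k. \tag{4}$$
Since rewards lie in $[0,\kappa]$,
$$\mathbb E[\mathrm{Rew}]\ge2\sum_{k=1}^K\mathbb E\big[\pi_k[r]_k\big]-2\kappa T\cdot\mathbb P(\text{the run stops by round }n+K). \tag{5}$$

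### 5.2 Accuracy after Exploration

Let $\tilde h\in\mathcal H$ be the linear interpolant of $h$ on the grid. The next lemma is proved in Appendix B.

**Lemma 3.** There is an event $\mathcal E$, determined by the exploration phase and of probability at least $1-T^{-2}$, on which the following hold in every exploration round for all $z$ and $j$.

- (a) $|r(z)-\tilde h(a(z))|\le u(z)$ and $|s(z)-a(z)|\le u(z)+\gamma+1/T$.
- (b) If $z$ is uncertified, then $\max\{r(z),u(z)\}\le C_r\sigma(z)$.
- (c) $w_j^-(z)\le w_j(z)\le w_j^+(z)\le w_j^-(z)+C_w\sigma(z)$.

For the frozen estimates, let $Z=\sum_cp_c\max_xq(c,x)\sigma(c,x)^2$.

**Lemma 4.** We have $\mathbb E[Z]\le2/n$. On $\mathcal E$, every $\pi\in\Pi$ satisfies $\pi[\sigma]\le\sqrt{(m+1)Z}$.

*Proof.* Apply the potential bound (9) of Appendix C to $\Sigma$ and to $\Psi$. It shows that the values $\sigma^2$ of the explored actions sum to at most $2$. Given the past, the expected contribution of a round is $Z$ evaluated at that round's estimates. Averaging over the uniformly chosen round gives the first claim.

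On $\mathcal E$, we have $\pi[1/q]=1+\sum_j\pi[w_j^-]/\rho\le m+1$. By Cauchy–Schwarz, $\pi[\sigma]^2\le\pi[q\sigma^2]\,\pi[1/q]\le(m+1)Z$. ∎

### 5.3 Stopping Time

**Lemma 5.** The run stops by round $n+K$ with probability at most $2/T^2$.

*Proof.* Fix a resource $j$. Each of the following bounds fails with probability at most $e^{-\iota}$.

- The values $w_j^-$ of the explored actions sum to at most $\rho n+\sqrt{T\iota}$. This follows from Azuma–Hoeffding, since $q\,w_j^-\le\rho$.
- We have $\sum_{k\le K}w_j^+(z_k)\le\rho K+\sqrt{T\iota}$. This follows from (4) and Azuma–Hoeffding in reverse time.
- Every partial sum of the cost noise is at most $2\sqrt{T\iota}$. This is the maximal inequality for at most $2T$ subGaussian increments.

On $\mathcal E$, the sum of $w_j-w_j^-$ over the explored actions is at most $C_w\sum\sigma\le C_w\sqrt{2T}$. Mean costs are nonnegative, so at every time up to $n+K$ the consumption is at most
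$$2\rho(n+K)+C_w\sqrt{2T}+5\sqrt{T\iota}\le2\rho(n+K)+2C_w\sqrt T\le B.$$
A union bound over $j$ completes the proof. ∎

### 5.4 Reward before Stopping

The *repair* of a policy $\pi\in\Pi$ is obtained in two steps. First replace uncertified actions by $\bot$. Then multiply all non-null probabilities by $\min\{1,\rho/\max_j\pi[w_j^+]_k\}$. The repair belongs to $\Pi_k$.

**Lemma 6.** For each $k$, with probability at least $1-2/T^2$, the event $\mathcal E$ holds and
$$\nu_k(r)\ge\nu^*-C\xi_k,\qquad\text{where }\xi_k=\sqrt{(m+1)Z}+k^{-1/2}.$$

*Proof.* Let $\pi^*$ attain $\nu^*$. Condition on an exploration phase in $\mathcal E$ and on the frozen estimates. By Lemmas 3–4 and Hoeffding's inequality, except with probability $(m+1)e^{-2\iota}$,
$$\pi^*[r\,\mathbb I\{\text{certified}\}]_k\ge\nu^*-C_r\xi_k,\qquad\pi^*[w_j^+]_k\le\rho+C_w\xi_k\quad\forall j.$$
Here we used $\kappa\sqrt\iota\le C_r$ and $\sqrt\iota\le C_w$. The scaling factor in the repair of $\pi^*$ lies between $1-C_w\xi_k/\rho$ and $1$. The repair therefore has value at least $\nu^*-C\xi_k$. ∎

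**Proving Theorem 1:** For $\theta\in\Theta_k$ with witness $g$, every certified $z$ satisfies
$$|r_\theta(z)-g(a(z))|\le\eta\,a(z)\le\eta\,g(a(z)).$$
Lemma 2 gives $\alpha_k\ge\alpha:=\frac{1-\eta}{(1+\eta)\bar\Lambda}$. On $\mathcal E$, Lemma 3(a) gives $\theta^*\in\Theta_k$, and so
$$\pi_k[r]_k\ge\alpha_k\,\nu_k(r)\ge\alpha\,\nu_k(r). \tag{6}$$
Substituting (6) and Lemmas 4–6 into (5) yields
$$\mathbb E[\mathrm{Rew}]\ge2\alpha K\nu^*-2C\Big(T\sqrt{2(m+1)/n}+2\sqrt T\Big)-O(\kappa).$$
We have $K\ge(1-\eta)T-2-C_w\sqrt T/\rho$ and $(1-\eta)^2/(1+\eta)\ge1-\varepsilon$. The right side is thus at least $(1-\varepsilon)\mathrm{OPT}/\bar\Lambda-O(C\sqrt{mT/\varepsilon})$. The bound follows from $\Gamma=\tilde O(d+\kappa^2/\varepsilon^2)$.

**Polynomial time:** Only step (3) needs to be replaced. The proof uses three facts about it: $\pi_k\in\Pi_k$, the policy depends on the contexts only through $\hat p_k$, and $\pi_k[r]_k\ge\alpha\nu_k(r)$ on $\mathcal E$.

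On $\mathcal E$, certified actions satisfy $(1-\eta)\tilde h\circ a\le r\le(1+\eta)\tilde h\circ a$. Each rule below therefore gives the required inequality with the stated ratio in place of $\bar\Lambda$.

- *Ratio $1+\ell$.* Maximize $\alpha'$ over $\pi\in\Pi_k$ and $\alpha'\le1$, subject to $G_\pi(t)\ge\alpha'\max_{\pi'\in\Pi_k}G_{\pi'}(t)$ at each certified score $t$. These are linear programs. Lemma 1 gives $\alpha'\ge1/(1+\ell)$, and we apply (1) to $\tilde h$.
- *Ratio $\kappa$.* Maximize $\pi[a]_k$, and use $a\le\tilde h(a)\le\kappa a$.
- *Ratio $d$.* Compute a $(1+\eta)$-approximate barycentric spanner of $\{\pi[\phi]_k:\pi\in\Pi_k\}$. This is a list of at most $d$ members such that every member is their linear combination with coefficients of absolute value at most $1+\eta$. It takes $\mathrm{poly}(d,1/\eta)$ linear optimizations (Awerbuch and Kleinberg, 2008). Since $r\ge0$, the uniform mixture of these policies earns at least $\nu_k(r)/((1+\eta)d)$.

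The variant uses the rule with the smallest ratio. ∎

## 6 Proof of Theorem 2

In each construction, the $d$ instances generate identically distributed observations. Given an algorithm and $x\ne\bot$, let $\pi(x|c)$ be the expected number of plays of $(c,x)$ counted in $\mathrm{Rew}$, divided by $2Tp_c$. Assign the remaining probability to $\bot$. This *occupancy policy* is the same in all $d$ instances, and $\mathbb E[\mathrm{Rew}]=2T\pi[r]$. It is feasible because costs are deterministic. It suffices to show that no feasible policy is good for all $d$ instances.

**Part 1.** There are $d$ actions with standard basis features and costs $w_i=\rho^{(i-1)/(d-1)}$. Index the null action by $d+1$, with $w_{d+1}=0$. Put $\Delta_j=w_j-w_{j+1}$, and let $\pi_i$ be the probability of playing $i$. For every feasible policy,
$$\sum_{j=1}^d\Delta_j\sum_{i\le j}\pi_i=\sum_iw_i\pi_i\le\rho,\qquad\text{while}\qquad\sum_{j=1}^d\frac{\Delta_j}{w_j}=\Lambda_d(\rho). \tag{7}$$

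Set $s_i=w_i/\kappa$ and $\mathbb P(i\succ i')=(1+s_i-s_{i'})/2$. These preferences are strongly stochastically transitive. In instance $j$, let $h^j$ have slope $\kappa$ on $[s_{j+1},s_j]$ and slope one elsewhere. Its rewards satisfy
$$\kappa\, r_i^j=w_i+(\kappa-1)\Delta_j\,\mathbb I\{i\le j\}.$$
By (7), every feasible policy has $\kappa\sum_j\pi[r^j]\le(d+\kappa-1)\rho$. Playing action $j$ with probability $\rho/w_j\le1$ is feasible, so
$$\kappa\sum_j\nu(r^j)\ge\big(d+(\kappa-1)\Lambda_d(\rho)\big)\rho.$$
Comparing the two sums proves the claim.

**Part 2.** Use $d$ equally likely contexts. Context $i$ has one non-null action, with the $i$th basis vector as its feature and cost $w_i=(d\rho)^{(i-1)/(d-1)}$. Let $\pi_i\le1/d$ be the unconditional probability of playing it.

Since $\rho/w_j\le1/d$, the preceding argument applies with $\Lambda_d(d\rho)$ in (7). All nontrivial duels are against $\bot$. They agree with the difference link $F(t)=\frac12\big(1+\operatorname{sign}(t)(h^j)^{-1}(|t|)\big)$.

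**Part 3.** Keep the contexts and costs of Part 2. For small $\delta>0$, let $s_i=(1-\delta^{d+1-i})/2$ for $i\le d+1$. In instance $j$, a fraction $\lambda_j=s_{j+1}$ of the annotators follow BT with inverse temperature $M$, and the rest have inverse temperature one. Define $r_i^j$ by
$$\lambda_j\tanh(Mr_i^j/2)+(1-\lambda_j)\tanh(r_i^j/2)=s_i.$$
The observations then have the same law in all instances. As $M\to\infty$,
$$r_i^j\to2\operatorname{artanh}\frac{(s_i-s_{j+1})_+}{1-s_{j+1}}.$$
The limit is zero for $i>j$. For $i\le j$, we have
$$(1-\delta)\,\delta^{d-j}/2\le s_i-s_{j+1}\le\delta^{d-j}/2,$$
and the argument of $\operatorname{artanh}$ lies in $(0,1/2]$. These limits therefore agree within a factor $1+O(\delta)$.

Given $\zeta>0$, choose $\delta$ and then $M$ so that $r_i^j\le(\mathbb I\{i\le j\}+\zeta)\,r_j^j$ for all $i,j$. Suppose a feasible policy has $\pi[r^j]\ge\alpha\,\nu(r^j)$ for every $j$. Since $\nu(r^j)\ge r_j^j\rho/w_j$,
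$$\alpha\rho/w_j\le\sum_{i\le j}\pi_i+\zeta.$$
Multiply by $\Delta_j$ and sum over $j$ to get $\alpha\Lambda_d(d\rho)\le1+\zeta/\rho$. Small $\zeta$ gives the claim.

Finally, multiply all rewards by $M$, which changes no ratio. The inverse links then have bounded slopes of at least one on $[0,1/2]$, and they extend linearly to $[0,1]$. The assumptions thus hold for finite $\kappa$ and $S$. ∎

**Proving Corollary 1:** Theorems 1 and 2 give
$$1+(\Lambda_d-1)\frac{\kappa-1}{\kappa-1+d}\le\Lambda^*\le\bar\Lambda\le\min\{d,\kappa,1+\ell\}.$$
This proves $\Lambda^*>1$ for $\kappa>1$. Letting $\kappa\to\infty$ or $\rho\to0$ proves the two identities.

For the order of $\Lambda^*$, we may assume $\kappa\ge2$. Apply Part 1 in dimension $L=\min\{d,\lfloor\kappa\rfloor\}$ to get
$$\Lambda^*\ge1+\tfrac13(\Lambda_L-1)\ge1+\tfrac13(1-e^{-1})\min\{L-1,\ell\}.$$

For BT mixtures, apply Part 3 in dimension $L=\min\{d,1+\lceil\ell^2\rceil\}$. Concavity in $\ell$ gives $\Lambda_L(L\rho)\ge(1-\ln L/\ell)\Lambda_L(\rho)$, and $\ln L/\ell\to0$. If $L<d$, then $\Lambda_L(\rho)\ge\ell+1/2$, whereas $\Lambda_d(\rho)\le\ell+1$. ∎

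## 7 Proof of Theorem 3

**Lower bound.** An algorithm has the same occupancy policy $\pi$ in every $\mathcal I_\theta$. Doob's inequality for the cost noise gives $2T\pi[w_j]\le B+2\sqrt{2T}$. Scaling the non-null probabilities by $1-o(1)$ therefore makes $\pi$ feasible. The definition of $\Lambda(\mathcal I)$ now gives the claim.

**Upper bound.** Consider any sequence of realizations in $\mathcal E$ and steps $k$ along which
$$T\to\infty,\qquad(C_r+C_w)^2Z\to0,\qquad\|\hat p_k-p\|_1\to0. \tag{8}$$
We show that $\liminf\alpha_k\ge1/\Lambda(\mathcal I)$.

For fixed $z=(c,x)$, we have $\sigma(z)^2\le(\rho+m)Z/(\rho p_c)$. Lemma 3 then gives
$$u(z)\le\max\{\eta,C_r\sigma(z)\}\to0,\qquad a(z)\to s(z),\qquad w_j^+(z)\to w_j(z).$$
It also shows that $z$ is eventually certified if $r(z)>0$.

Let $\pi$ attain $1/\Lambda(\mathcal I)$, and let $\pi^\circ\in\Pi_k$ be its repair. By bounded convergence, the scaling factor of the repair tends to one. Suppose the claim fails. Then there are $\alpha\in(0,1/\Lambda(\mathcal I))$ and, along a subsequence, parameters $\theta'\in\Theta_k$ with
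$$\pi^\circ[r_{\theta'}]_k<\alpha\,\nu_k(r_{\theta'}).$$
Pass to a further subsequence on which $\theta'\to\theta$ and, by Arzelà–Ascoli, the witnesses converge uniformly to some $g\in\mathcal H$. Then $r_\theta=g\circ s$, so $\theta\in\Theta(\mathcal I)$.

Since $r_\theta$ vanishes wherever $r$ does, the left side tends to $\pi[r_\theta]$. Every policy in $\Pi_k$, extended by $\bot$ to unseen contexts, has true costs at most $\rho+o(1)$. Hence $\limsup\nu_k(r_{\theta'})\le\nu(r_\theta)$. We obtain $\pi[r_\theta]\le\alpha\,\nu(r_\theta)$, which contradicts the choice of $\pi$.

For $\varepsilon=T^{-1/9}$, we have $C_r+C_w=\tilde O(T^{1/3})$ and $\mathbb E[Z]=O(T^{-8/9})$. Thus the two limits to zero in (8) hold in probability, uniformly over $k\ge T^{3/4}$. For these $k$, Lemma 6 and the first inequality in (6) give
$$\mathbb E\big[\pi_k[r]_k\big]\ge\nu^*/\Lambda(\mathcal I)-o(1).$$
Since $K=(1-o(1))T$, inequality (5) and Lemma 5 complete the proof. ∎

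## 8 Conclusions

In PbLinCBwK, knowing the link is worth a factor of exactly $d-(d-1)(B/2T)^{1/(d-1)}$ in the worst case. One algorithm attains this factor with $\sqrt T$ additive regret and, suitably tuned, attains the best factor on each instance.

Three questions remain open. For finite $\kappa$ and fixed $\rho$, and for difference links at fixed $\rho$, we bracket the ratio without determining it exactly. We do not know whether $\Lambda_d$ itself is attainable in polynomial time. We have not optimized the powers of $\kappa$ and $1/\varepsilon$ in the additive term.

# Appendix

## A Proofs for the Offline Problem

### A.1 Proof of Lemma 1

Write $G_i=G_{\pi_i}$ and $H=\max_{1\le i\le L}G_i$.

**The top policy.** Sort the contexts by their best allowed score, in decreasing order. Let $\pi_0$ play a best action on the first $\rho$ of the probability mass, randomizing at the boundary, and play $\bot$ elsewhere. It is feasible because costs are at most one. Its tail satisfies
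$$G_0(t)=\min\big\{\rho,\ \mathbb P(\max_xa(c,x)>t)\big\}\ge\min\{\rho,H(t)\}.$$

**Owners.** Fix $v\in[\rho,1]$. The sets $\{t:G_i(t)\ge v\}$, $i\in[L]$, are initial intervals, so they are nested. Call the least index with the largest such set the *owner* of $v$. If $i$ owns $v$, then
$$H(t)\ge v\quad\Longrightarrow\quad G_i(t)\ge v.$$
The owner is piecewise constant in $v$, since the tails take finitely many values.

Let $I_i$ be the set of $v\in(\rho,1]$ owned by $i$, and put $\ell_i=\int_{I_i}dv/v$. Then $\sum_i\ell_i=\ell$. Relabel the policies so that policy 1 owns $\rho$ and $\ell_2=\min_{i\ge2}\ell_i$.

**Weights.** Set
$$y_0=e^{-\ell_2},\qquad y_1=1-e^{-\ell_1-\ell_2},\qquad y_i=1-e^{-\ell_i}\quad(i\ge2).$$
We have $y_0+y_2=1$. The other $L-1$ weights have the form $1-e^{-x}$, with exponents summing to $\ell$. By concavity, $\sum_{i\ge0}y_i\le\Lambda_L$.

Let $\pi$ follow $\pi_i$ with probability $y_i/\Lambda_L$ and play $\bot$ otherwise. It is feasible. It remains to show that $\sum_{i\ge0}y_iG_i(t)\ge H(t)$.

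**Case $H(t)<\rho$.** Choose $i\ge1$ with $G_i(t)=H(t)$. We also have $G_0(t)\ge H(t)$, so it suffices that $y_0+y_i\ge1$. This holds for $i=1$ because $\ell_1\ge0$, and for $i\ge2$ because $\ell_i\ge\ell_2$.

**Case $H(t)\ge\rho$.** Now $G_0(t)=\rho$ and $G_1(t)\ge\rho$. Enlarge $I_1$ by the interval $(y_0\rho,\rho]$. The sets $I_i$ then partition $(y_0\rho,1]$, and for every $i\ge1$,
$$y_i=1-\exp\Big(-\int_{I_i}\frac{dv}{v}\Big),\qquad I_i\cap(0,H(t)]\subseteq(0,G_i(t)].$$
Among subsets of $(0,b]$ with $\int dv/v\le\lambda$, the interval $(be^{-\lambda},b]$ has the largest length, because $1/v$ is decreasing. Hence $I_i\cap(0,H(t)]$ has length at most $y_iG_i(t)$. Summing over $i$ gives
$$H(t)-y_0\rho\le\sum_{i\ge1}y_iG_i(t).$$
Adding $y_0G_0(t)=y_0\rho$ completes the proof. ∎

### A.2 Proof of Lemma 2

Put $\Lambda'=\frac{1+\eta}{1-\eta}\bar\Lambda$. Since $\Pi$ is compact, it suffices to treat finitely many parameters $\theta_i$, with rewards $r_i$ and witnesses $h_i$. By the minimax theorem, it suffices to prove that for all weights $\lambda_i\ge0$,
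$$\sum_i\lambda_i\nu(r_i)\le\Lambda'\nu(\bar r),\qquad\text{where }\bar r=\sum_i\lambda_ir_i.$$

**Reduction to $d$ rewards.** Hold $\sum_i\lambda_i\theta_i\in\mathbb R^d$ fixed and maximize the left side over $\lambda\ge0$. Each $r_i$ is nonnegative on allowed actions, so $\lambda_i\nu(r_i)\le\nu(\bar r)$ and this linear program is bounded. It has $d$ equality constraints, so some optimal solution has at most $d$ nonzero weights. By homogeneity, we may assume there are exactly $d$ weights, some possibly zero, that sum to one.

Write $\nu(g)$ for $\nu(g\circ a)$, and let $\bar h=\sum_i\lambda_ih_i\in\mathcal H$. We have $r_i\le(1+\eta)h_i\circ a$ and $\bar r\ge(1-\eta)\bar h\circ a$. It remains to prove $\sum_i\lambda_i\nu(h_i)\le\bar\Lambda\,\nu(\bar h)$.

**First term of $\bar\Lambda$.** The function $g_i=h_i-\bar h/\kappa$ is nondecreasing and vanishes at zero. Let $\pi_i$ attain $\nu(g_i)$, and let $\pi$ be given by Lemma 1 for these $d$ policies. By (1), $\nu(g_i)\le\Lambda_d\,\pi[g_i\circ a]$. Since $\nu$ is sublinear and $\sum_i\lambda_ig_i=(1-1/\kappa)\bar h$,
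$$\sum_i\lambda_i\nu(h_i)\le\frac{\nu(\bar h)}\kappa+\Lambda_d\Big(1-\frac1\kappa\Big)\pi[\bar h\circ a]\le\Big(\Lambda_d-\frac{\Lambda_d-1}{\kappa}\Big)\nu(\bar h).$$

**Second term of $\bar\Lambda$.** Any two members of $\mathcal H$ are within a factor $\kappa$ on $[0,1]$. Hence $\bar h\ge(\lambda_i+(1-\lambda_i)/\kappa)h_i$ there. By concavity,
$$\sum_i\lambda_i\nu(h_i)\le\nu(\bar h)\sum_{i=1}^d\frac{\kappa\lambda_i}{1+(\kappa-1)\lambda_i}\le\frac{\kappa d}{\kappa+d-1}\,\nu(\bar h).\qquad∎$$

## B Proof of Lemma 3

Let $\mathcal E$ be the event that (10) holds for the preference noise $o-s(z)$ and for each of the $m$ cost noises. Its probability is at least $1-(m+1)e^{-\iota}\ge1-T^{-2}$. We work on $\mathcal E$.

**Costs.** By (10), the ridge error in the $\Psi$-norm is at most $1+\sqrt{(d+2)\iota}\le3\sqrt{d\iota}$. Thus $w_j^-\le w_j\le w_j^+$, and
$$w_j^+-w_j^-\le6\sqrt{d\iota}\min\{1,\|\psi\|_{\Psi^{-1}}\}\le C_w\sigma.$$
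This proves (c).

**A linear residual.** Let $\tilde s(z)=\tilde h^{-1}(r(z))$. The increasing functions $h$ and $\tilde h$ agree on the grid, so $s(z)$ and $\tilde s(z)$ lie in the same cell. Therefore
$$|s(z)-\tilde s(z)|\le\gamma\tilde s(z)+1/T.$$
Let $v^*$ consist of $\theta^*/S$ followed by the values of $-h$ on the grid. Then $\|v^*\|\le\kappa\sqrt D$, and
$$e(z):=\langle v^*,\Phi(z,a(z))\rangle=r(z)-\tilde h(a(z))=\tilde h(\tilde s(z))-\tilde h(a(z)).$$
The slopes of $\tilde h$ lie in $[1,\kappa]$, so
$$|\tilde s-a|\le|e|\qquad\text{and}\qquad e\,(\tilde s-a)\ge e^2/\kappa.$$

**Consequences of $\|v^*\|_\Sigma\le\beta$.** Suppose this inequality holds. Cauchy–Schwarz and $|e|\le\kappa+1\le\beta$ give $|e(z)|\le u(z)$, which implies (a). If $z$ is uncertified, then
$$\tilde s(z)\le a(z)+u(z)\le2u(z)/\eta.$$
Together with $r\le\kappa\tilde s$ and $u\le\beta\sqrt\Gamma\,\sigma$, this implies (b).

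It remains to prove $\|v^*\|_\Sigma\le\beta$ by induction on the number of updates. It holds initially, when $\Sigma=I$.

**The residual sum stays small.** The choice of $a=a(z)$ ensures $(o-a)R^\top\Sigma^{-1}\Phi\le0$ for both values of $o$. Let $\Sigma',R'$ be the values after update (2). Then $\Sigma'^{-1}\Phi=\Sigma^{-1}\Phi/(1+\|\Phi\|^2_{\Sigma^{-1}})$, so the cross term in $\|R'\|^2_{\Sigma'^{-1}}$ is nonpositive. It follows that
$$\|R'\|^2_{\Sigma'^{-1}}\le\|R\|^2_{\Sigma^{-1}}+4\min\{1,\|\Phi\|^2_{\Sigma^{-1}}\}.$$
By (9), $\|R\|_{\Sigma^{-1}}\le2\sqrt\Gamma$ at all times.

**The interpolation error stays small.** Index the updates so far by $i$, with each quantity evaluated just before its update. Every updated action was uncertified, so the induction hypothesis gives $\tilde s_i\le2u_i/\eta$. By (9), $\sum_iu_i^2\le\beta^2\Gamma$. Thus
$$E:=\Big(\sum_i(s_i-\tilde s_i)^2\Big)^{1/2}\le\frac{2\gamma\beta\sqrt\Gamma}{\eta}+1\le\frac{\beta}{2\kappa}+1.$$
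The last step uses $\gamma d\le1$, which gives
$$\gamma^2\Gamma=2\gamma^2d\iota+2\gamma\iota^2\le4\gamma\iota^2\le\eta^2/(16\kappa^2).$$

**Closing the induction.** Let $X=\|v^*\|_\Sigma$, so that $X^2=\|v^*\|^2+\sum_ie_i^2$. Then
$$\frac1\kappa\sum_ie_i^2\le\sum_ie_i(\tilde s_i-a_i)=\langle v^*,R\rangle-\Big\langle v^*,\sum_i(o_i-s_i)\Phi_i\Big\rangle+\sum_ie_i(\tilde s_i-s_i).$$
By Cauchy–Schwarz and (10), the three terms have absolute value at most $2X\sqrt\Gamma$, $X\sqrt{(D+2)\iota}\le X\sqrt\Gamma$, and $XE$. Hence $X^2\le\|v^*\|^2+\kappa X(3\sqrt\Gamma+E)$, and
$$X\le\|v^*\|+\kappa(3\sqrt\Gamma+E)\le5\kappa\sqrt\Gamma+\beta/2=\beta.\qquad∎$$

## C Supporting Lemmas

We use two results of Abbasi-Yadkori et al. (2011, Lemma 11 and Theorem 1). Let $V_0$ be positive definite, let $V_t=V_0+\sum_{i\le t}x_ix_i^\top$, and put $L_t=\ln(\det V_t/\det V_0)$. Then
$$\sum_{i\le t}\min\{1,\|x_i\|^2_{V_{i-1}^{-1}}\}\le2L_t. \tag{9}$$
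If the $x_i$ are predictable and the $\zeta_i$ are conditionally 1-subGaussian, then with probability at least $1-e^{-\iota}$,
$$\Big\|\sum_{i\le t}\zeta_ix_i\Big\|^2_{V_t^{-1}}\le L_t+2\iota\qquad\text{for all }t. \tag{10}$$
In our applications, $L_t\le D\ln(1+2S^2T)\le D\iota$ for $\Sigma$, and $L_t\le d\ln(1+S^2T)\le d\iota$ for $\Psi$.
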